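# Lifted time-step formulations for weighted zero forcing: a tight size–gap trade-off for horizons up to $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In zero forcing, a colored vertex with exactly one uncolored neighbor colors that neighbor. Given nonnegative vertex costs, we seek a cheapest initial set that colors an $n$-vertex graph within $k$ time-steps. Unit costs and $k=n-1$ give the zero forcing number. Agra, Cerdeira and Requejo proved that their time-step model is stronger than the earlier compact model of Brimkov, Fast and Hicks. We extend the comparison to all compact linear formulations, measured by the worst integrality gap over nonnegative costs. The time-step model, even with both strengthenings proposed by its authors, can have gap at least $n^{(k-1)/2}$. For each fixed $r$ we give a stronger model of size $n^{O(r)}$ with gap at most $n^{\lceil k/r\rceil}$. This is optimal up to a constant factor in the exponent. For fixed $\varepsilon$ and $r$, large $n$, and $r/\delta\le k\le n^{1-\varepsilon}$, there are graphs on which every formulation with $n^r$ inequalities has gap at least $n^{\delta k/r}$, where $\delta>0$ depends only on $\varepsilon$. No complexity assumption is used.

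**Keywords:** zero forcing; compact formulations; extended formulations; integrality gap; propagation time.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices, and let the vertices of $C\subseteq V$ be colored at time-step 0. At each later time-step, any colored vertex that has exactly one uncolored neighbor may *force* that neighbor, which becomes colored. For $1\le k\le n-1$, we call $C$ a *$k$-forcing set* if $V$ can be colored within $k$ time-steps, and we call $k$ the *horizon*. For costs $c\in\mathbb R_+^V$, let $Z_k(G,c)$ be the least cost of a $k$-forcing set. The $(n-1)$-forcing sets are the zero forcing sets, and $Z_{n-1}(G,\mathbf 1)$ is the zero forcing number $Z(G)$ of [3].

Brimkov et al. [4] proposed a compact mixed integer linear program, denoted BFH, and an exponential model based on forts. Agra et al. [2] introduced the compact time-step model TS and proved that it is stronger than BFH [2, Proposition 3.4]. They tightened TS in two ways and reported that its linear relaxation remains weak. Cameron and Pulaj [6] studied these models with an arbitrary horizon. For the related problem of power domination with a bounded number of rounds, Aazami [1] proved an $\Omega(n)$ integrality gap for a time-indexed model.

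These results concern particular models. We ask how strong any model of a given polynomial size can be, and prove the following.

* For each fixed $r$ there is a compact model $\mathrm{TS}_r$ that is stronger than the tightened TS. It lowers the worst-case gap from at least $n^{(k-1)/2}$ to at most $n^{\lceil k/r\rceil}$ (Propositions 3.1–3.3).
* For fixed $r\ge10$ and horizons between a constant multiple of $r$ and $n^{1-\varepsilon}$, the best worst-case gap attainable with $n^r$ inequalities is $n^{\Theta(k/r)}$ as $n\to\infty$. The constants depend only on $\varepsilon$, and the lifted models attain this order (Theorem 4.1 and Corollary 4.2).

The lower bound uses 0-1 costs, which amounts to having some vertices colored for free. No such bound for arbitrary formulations is possible with unit costs, because the single inequality "the size of the set is at least $Z(G)$" closes that gap.

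Section 2 recalls the earlier models. Section 3 introduces and analyses $\mathrm{TS}_r$. Section 4 compares it with arbitrary compact formulations, and Section 5 concludes. Three technical lemmas are proved in the appendices.

## 2 Related integer programming approaches

Write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$. Let $T=\{1,\dots,k\}$, and regard each edge as two opposite arcs. Model TS of [2] has 0-1 variables $x_v^t$, indicating that $v$ is colored by time-step $t$, and $y_{uv}^t$, indicating that $u$ forces $v$ at time-step $t$. It minimizes $\sum_v c_vx_v^0$ subject to

$$x_v^0+\sum_{t\in T}\sum_{u\in N(v)}y_{uv}^t=1\qquad v\in V,\tag{2.1}$$

$$y_{uv}^t\le x_w^{t-1}\qquad (u,v)\in E,\ w\in N[u]\setminus\{v\},\ t\in T,\tag{2.2}$$

$$x_v^t=x_v^{t-1}+\sum_{u\in N(v)}y_{uv}^t\qquad v\in V,\ t\in T.\tag{2.3}$$

In particular $x_v^k=1$. The first strengthening in [2] consists of the valid inequalities

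$$\sum_{j\le t}\sum_{w\in N(u)}y_{uw}^j\le x_u^{t-1},\qquad \sum_{j\le t}\ \sum_{u\in N(v)\cap N(w)}y_{uv}^j\le x_w^{t-1}\quad(v\ne w).\tag{2.4}$$

The second requires, for every $v$, a unit flow from time-step 0 to $(v,k)$ in the time-expanded graph. The arc from $(u,t-1)$ to $(w,t)$ has capacity $y_{uw}^t$. For $t\ge1$, the waiting arc from $(u,t)$ to $(u,t+1)$ has capacity $x_u^t$. We denote TS with both strengthenings by $\mathrm{TS}^+$.

A *fort* is a nonempty set $F\subseteq V$ such that each vertex outside $F$ has zero or at least two neighbors in $F$. A set is zero forcing exactly when it meets every fort. The fort model of [4] therefore uses the inequalities $\sum_{v\in F}x_v^0\ge1$.

To compare arbitrary models, define a *relaxation for $(G,k)$* to be a polyhedron $P$, in variables $x^0\in\mathbb R_+^V$ and any further variables, such that the incidence vector of every $k$-forcing set extends to a point of $P$. Its *size* is the number of inequalities in its description. We place no restriction on its equations, its coefficients, or the time needed to construct it. Let $\mathrm{LP}(P,c)$ be the minimum of $c\cdot x^0$ over $P$. The *gap* of $P$ is the least $\gamma\in[1,\infty]$ such that $Z_k(G,c)\le\gamma\,\mathrm{LP}(P,c)$ for all $c\ge0$. The gap of a model is that of its linear relaxation.

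## 3 A lifted time-step formulation

The model uses the reformulation–linearization technique of Sherali and Adams [16]. Fix $r\ge1$. For every set $A$ of at most $r+2$ of the variables $x_v^t,y_{uv}^t$, introduce a continuous variable $\lambda_A$ representing their product. We set $\lambda_\emptyset=1$ and identify $\lambda_{\{\xi\}}$ with $\xi$. For a polynomial $g$ of degree at most $r+2$, let $[g]$ be obtained by replacing each monomial with $\lambda_A$, where $A$ is its set of variables.

Model $\mathrm{TS}_r$ consists of $\mathrm{TS}^+$ and the following constraints, for all $t\in T$, all vertices $v$ or arcs $(u,v)$, and all monomials $B$ of the indicated degree:

$$0\le\lambda_A\le\xi\qquad \xi\in A,\tag{3.1}$$

$$\Big[B\Big(x_v^t-x_v^{t-1}-\sum_{u\in N(v)}y_{uv}^t\Big)\Big]=0\qquad \deg B\le r+1,\tag{3.2}$$

$$[B\,y_{uv}^t(1-x_w^{t-1})]=0\qquad \deg B\le r,\ w\in N[u]\setminus\{v\},\tag{3.3}$$

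$$[B\,y_{uv}^t\,x_v^{t-1}]=0\qquad \deg B\le r.\tag{3.4}$$

Every integer solution of TS satisfies these constraints when the $\lambda_A$ are the true products. Hence the model is correct. Since TS has at most $n^3$ variables, $\mathrm{TS}_r$ has $O(n^{3r+6})$ inequalities and $n^{O(r)}$ variables and equations.

### 3.1 Relation between models $\mathrm{TS}_r$ and $\mathrm{TS}^+$

Consider a fractional solution of TS with $\sum_{j>t}y_{uv}^j\le x_u^t$ for all arcs and all $t$. It satisfies the flow requirements: $x_v^0$ units start at $v$, and $y_{uv}^t$ units wait at $u$, move to $v$ at time-step $t$, and stay there. Both solutions constructed below have this property.

**Proposition 3.1.** *For every $r\ge1$, the linear relaxation of $\mathrm{TS}_r$ projects into that of $\mathrm{TS}^+$. On $K_n$, with unit costs and $k=n-1$, the former has value at least $n/2$ and the latter has value at most $1$. Thus $\mathrm{TS}_r$ is stronger than $\mathrm{TS}^+$, TS and BFH.*

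*Proof.* The inclusion holds by construction. On $K_n$, the point $x_v^t=(t+1)/n$, $y_{uv}^t=1/(n(n-1))$ is feasible for the relaxation of $\mathrm{TS}^+$ and has value 1.

For $\mathrm{TS}_r$, take $v\ne w$, $y=y_{uv}^t$ and $y'=y_{u'w}^j$ with $j<t$. By (3.1)–(3.4),
$$[yy']=[yy'x_v^{j-1}]\le[yy'x_v^{t-1}]=0.$$
Hence $y=[yx_w^{t-1}]=[yx_w^0]$. Summing over $u$ and $t$ gives
$$1-x_v^0=[(x_v^k-x_v^0)x_w^0]\le x_w^0.$$
This holds for all pairs, so $\sum_vx_v^0\ge n/2$. The comparison with BFH follows from [2, Proposition 3.4]. □

**Proposition 3.2.** *Let $a\ge5$, and let $G$ be obtained from $K_a$ by subdividing every edge once. For every horizon $k$, the gap of $\mathrm{TS}^+$ on $G$ is at least $n^{(k-1)/2}$.*

*Proof.* The $a$ original vertices form a fort $F$. Give them cost 1 and give the other vertices cost 0, so that $Z_k(G,c)\ge1$. Put $\xi_t=\xi_0\sum_{j=0}^t(a-1)^j$, with $\xi_0$ chosen so that $\xi_k=1$. For $v\in F$ and $u\in N(v)$ set
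$$x_v^t=\xi_t,\qquad x_u^t=1,\qquad y_{uv}^t=\frac{\xi_t-\xi_{t-1}}{a-1},\qquad y_{vu}^t=0.$$
Then $\sum_{j\le t}y_{uv}^j=\xi_{t-1}\le1/2$. Two vertices of $F$ have exactly one common neighbor, so (2.1)–(2.4) hold. The cost is $a\xi_0\le(a-1)^{1-k}$, and $(a-1)^2\ge a(a+1)/2=n$. □

### 3.2 The gap of model $\mathrm{TS}_r$

**Proposition 3.3.** *For every graph and every horizon $k$, the gap of $\mathrm{TS}_r$ is at most $n^{\lceil k/r\rceil}$.*

*Proof.* Given a fractional solution, let $C=\{v:x_v^0\ge n^{-\lceil k/r\rceil}\}$. It suffices to prove that $C$ is a $k$-forcing set. Start from $C$ and color as many vertices as possible at each time-step. Let $F_t$ be the uncolored set after time-step $t$.

Fix $t_0$ and put $H=\sum_{w\in F_{t_0}}x_w^{t_0}-1$. We claim that
$$[B\,x_v^tH]\ge0\tag{3.5}$$
whenever $t_0\le t\le k$, $v\in F_t$, and $B$ is a monomial with $\deg B\le r-(t-t_0)$.

For $t=t_0$, the term $w=v$ cancels the term $-1$, and the remaining terms are nonnegative. Let $t>t_0$. No $u\in N(v)$ could force $v$ at time-step $t$. So for each such $u$ there is $w(u)\in F_{t-1}\cap(N[u]\setminus\{v\})$. Equations (3.2) and (3.3) give
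$$[Bx_v^tH]=[Bx_v^{t-1}H]+\sum_{u\in N(v)}[(By_{uv}^t)\,x_{w(u)}^{t-1}H].$$
Every term on the right is nonnegative by induction. This proves (3.5).

Taking $B=1$ and $t_0=\max\{t-r,0\}$, and using (3.1), we obtain
$$x_v^t\le\sum_{w\in F_{t_0}}x_w^{t_0}\qquad(v\in F_t).$$
By induction, $x_v^t<n^{\lceil t/r\rceil-\lceil k/r\rceil}$ for $v\in F_t$. Since $x_v^k=1$, the set $F_k$ is empty. □

## 4 Relation between model $\mathrm{TS}_r$ and arbitrary compact formulations

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $r\ge1$ be an integer, let $n\ge n_0(\varepsilon,r)$, and let $r/\delta\le k\le n^{1-\varepsilon}$. There is a bipartite $n$-vertex graph $G$ such that, for every relaxation $P$ for $(G,k)$ of size at most $n^r$, some fort $F$ satisfies*
$$\mathrm{LP}(P,\mathbf 1_F)\le n^{-\delta k/r}.$$
*In particular, the gap of $P$ is at least $n^{\delta k/r}$.*

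**Corollary 4.2.** *Fix $\varepsilon\in(0,1)$ and an integer $r\ge10$, and let $n$ be sufficiently large.*

*(a) Let $r/\delta\le k\le n^{1-\varepsilon}$. The maximum over $n$-vertex graphs of the best gap attainable with size at most $n^r$ lies between $n^{\delta k/r}$ and $n^{13k/r}$.*

*(b) Let $k=n-1$. On some $n$-vertex graph, every relaxation of size at most $n^r$ gives some fort total weight at most $2^{-n^{1-\varepsilon}}$. Hence no compact formulation is as strong as the fort model on all graphs.*

*Proof.* For the upper bound in (a), apply Proposition 3.3 at level $\lfloor(r-7)/3\rfloor\ge r/12$. We may assume $\delta\le1$, so that $k\ge r$. For (b), a relaxation for horizon $n-1$ is also one for horizon $\lfloor n^{1-\varepsilon}\rfloor$. □

The proof of the theorem starts from Yannakakis' factorization argument [19]. This leads to matrices of the form "number of violated constraints minus $\eta$", related to those studied by Hrubeš [10] and Fleming et al. [7]. The lifting theorem of Kothari et al. [11] and the bound of Part [13] concern inverse-polynomial shifts, whereas here $\eta$ may be far smaller than the reciprocal of the size. Related lower bounds involving linear programming gates appear in Sheshadri [18].

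We borrow several ideas. Growth over successive stages of a layered pointer structure, with paths merged between stages, comes from the Sherali–Adams lower bound of Göös et al. [8]. The encoding by implications follows Raz and McKenzie [14], and blockwise dense pieces come from [9, 11]. Lemma 4.3 is an explicit form of the Nullstellensatz bound for pebbling [5]. Lemma 4.8 adapts the rank argument of Robere et al. [15] for pattern matrices [17].

### 4.1 The graph

Fix $\varepsilon$ and $r$, and put
$$\Lambda=\lceil200/\varepsilon\rceil,\quad \tau=\Lambda(r+2),\quad D=7\Lambda^2\tau,\quad d=100D,\quad \ell=d+1,\quad \delta=\frac1{2\cdot10^5\Lambda^4},$$
$$R=\lfloor n^{\varepsilon/100}\rfloor,\quad \kappa=R^2,\quad W=R^3,\quad M=W+1,\quad q_0=R^{20},\quad q=4q_0^2,\quad Q=qM.$$
Let $m=\lfloor k/(6\ell)\rfloor$. Since $\ell\le2101\Lambda^3r$, we have $k\ge48\ell$. From now on $n$ is large. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$ and $r$, but are uniform in $k$. In particular, $n\le R^\Lambda$ and $Q\le R^{44}$. For an integer $j$ we write $[j]=\{1,\dots,j\}$.

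Let $U$ consist of $m\ell$ *layers* of $W$ *nodes*, each layer numbered by $[W]$. Group the layers into $m$ *blocks* of $\ell$ consecutive layers. Node 1 of the first layer is the *source*.

An assignment $z\in\mathbb Z_M^U$ gives each node a *state*. Node $a$ is *active* if $z_a\ne0$, and it then *points* to node $z_a$ of the next layer. A *defect* is an inactive source, an active node pointing to an inactive node, or an active node in the final layer. Let $\operatorname{def}(z)$ be the number of defects.

Let $\Sigma=[q]\times\mathbb Z_M$, so $|\Sigma|=Q$. Given a table $Y\in\mathbb Z_M^{U\times[q]}$, the *value* of the symbol $(\alpha,s)$ at node $a$ is $s+Y_{a,\alpha}$. For a word $X\in\Sigma^U$, let $z(X,Y)$ be its vector of values.

Consider the following rules on formal *atoms*. Here $\sigma,\sigma'\in\Sigma$, and $b$ ranges over the layer after that of $a$.

1. $\langle a,\sigma\rangle\Rightarrow(a,\sigma)$, for $a$ in the final layer.
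2. $\langle a,\sigma,b,\sigma'\rangle\wedge(b,\sigma')\Rightarrow(a,\sigma,b)$.
3. $\bigwedge_b(a,\sigma,b)\Rightarrow(a,\sigma)$, for $a$ outside the final layer.
4. $\langle\sigma\rangle\wedge(\text{source},\sigma)\Rightarrow\text{goal}$.
5. $\text{goal}\Rightarrow p$, for every other atom $p$.

Atoms in angle brackets are *inputs*. An input *agrees* with $X$ if its symbols are those of $X$ at the corresponding nodes. For $\langle\sigma\rangle$, this node is the source.

For each atom $p$, the graph $G$ has two vertices $p',p''$ and a *connector* adjacent to both. For each rule it has a connector adjacent to both vertices of every premise and to the vertex $p'$ of the conclusion. This bipartite graph has $O(m\ell W^2Q^2)=O(kR^{94})=o(n)$ vertices. Add isolated vertices to reach $n$.

Let $C_X$ contain all connectors, all isolated vertices, and both vertices of every input that agrees with $X$. Once the premises of a rule are colored, its conclusion is colored within two time-steps. Working backwards through the layers colors every $(a,X_a)$, then the goal, and then all atoms. This takes at most $4m\ell+2\le k$ time-steps, so $C_X$ is a $k$-forcing set.

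Given $Y$, declare the following atoms *false*:

* the goal;
* $(a,\sigma)$, if $\sigma$ has nonzero value at $a$;
* $(a,\sigma,b)$, if that value points to $b$;
* $\langle a,\sigma,b,\sigma'\rangle$, if that value points to $b$ and $\sigma'$ has value zero at $b$;
* $\langle a,\sigma\rangle$, if $\sigma$ has nonzero value at $a$;
* $\langle\sigma\rangle$, if $\sigma$ has value zero at the source.

Every rule with a false conclusion has a false premise. Hence the vertices of the false atoms form a fort $F_Y$. The false inputs that agree with $X$ correspond to the defects, so
$$|C_X\cap F_Y|=2\operatorname{def}(z(X,Y)).\tag{4.1}$$

### 4.2 A signed measure that is locally nonnegative

Consider a complete binary tree with $h$ levels. Label its internal vertices by $0$, $\mathsf L$ or $\mathsf R$, and its leaves by $0$ or $1$. A nonzero label means *active*, and $\mathsf L,\mathsf R$ point to the respective child. Let $\theta^0$ denote the unit mass on the zero labeling. Let $\theta_1$ be the unit mass on an active leaf, and define
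$$\theta_h=\mathsf L\otimes\theta_{h-1}\otimes\theta^0+\mathsf R\otimes\theta^0\otimes\theta_{h-1}-\mathsf L\otimes\theta_{h-1}\otimes\theta_{h-1}.$$
The three factors refer to the root and its two subtrees. The total mass is 1. In every labeling in the support, the root and all targets of pointers are active.

**Lemma 4.3.** *An event that prescribes the labels of fewer than $h$ vertices, including an active leaf, has $\theta_h$-measure zero.*

*Proof.* We use induction, the case $h=1$ being vacuous. Suppose the event prescribes a label outside the subtree containing that leaf. Then fewer than $h-1$ labels are prescribed in this subtree, and all three terms vanish. Otherwise the event concerns only this subtree, whose marginal is $\theta_{h-1}+\theta^0-\theta_{h-1}=\theta^0$. □

We now define two measures on the assignments of one block. Both depend on an *entry* $u$ in its first layer. In both, all active nodes of the last layer of the block receive one common state, the *exit*, chosen independently and uniformly in $[W]$.

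* Under the probability measure $\rho_u$, the active nodes of the first layer form a uniform $\kappa$-set containing $u$. The active nodes of each layer but the last point into the next layer by a uniform injection, whose image is the next active set.
* For the signed measure $e_u$, embed each level of the $\ell$-level tree in the corresponding layer by an independent uniform injection, sending the root to $u$. Transport $\theta_\ell$ to the image, give all other nodes state 0, and average over the embedding and the exit.

The total variation of $e_u$ is $O(1)$.

A *pattern* $\psi$ prescribes the states of at most $d$ nodes. We identify it with the corresponding event. If a measure $\mu$ concerns only some nodes, $\mu(\psi)$ refers to the part of $\psi$ on those nodes.

The pair $(i,u)$ is *dead* for $\psi$ if, within block $i$, the pattern does one of the following:

* it makes a node of the last layer active;
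* it is *inconsistent*: it gives state 0 to $u$ or to a target of one of its pointers, or it has two pointers with the same target in the block.

Otherwise $(i,u)$ is *live*. A dead pair stays dead when the pattern is extended.

**Lemma 4.4.** *Let $\psi$ be a pattern in block $i$. If $(i,u)$ is dead, then $e_u(\psi)=0$. If it is live, then*
$$\rho_u(\psi)\ge\tfrac12W^{-2d}\qquad\text{and}\qquad e_u(\psi)\ge-O(1/\kappa)\,\rho_u(\psi).$$
*If it is live and $\psi$ has no active node, then $e_u(\psi)=1+o(1)$.*

*Proof.* Inconsistent patterns do not occur in the support of $e_u$. The other dead patterns have measure zero by Lemma 4.3, applied to each embedding and exit.

Let the pair be live. Suppose $\psi$ has $a$ active nodes, of which $g$ are *free*, meaning neither $u$ nor a target of a pointer of $\psi$. Expose the layers in order.

Under $\rho_u$, each prescribed pointer contributes a factor $(1+o(1))/W$ to the probability. Each free node contributes $(1+o(1))\kappa/W$, and each prescribed zero contributes $1-o(1)$. Thus
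$$\rho_u(\psi)=(1+o(1))\,\kappa^gW^{-a-g}.$$

Now fix a labeling in the support of $\theta_\ell$ and embed it at random. Each prescribed pointer again contributes $(1+o(1))/W$. Each free node must be the image of one of $O(1)$ tree vertices and contributes $O(1/W)$. The prescribed zeros avoid the image with probability $1-o(1)$. The probability of $\psi$ is therefore $O(W^{-a-g})$, and it is $(1+o(1))W^{-a}$ if $g=0$.

The measure $\theta_\ell$ has mass 1 and bounded variation. So $e_u(\psi)=(1+o(1))W^{-a}$ if $g=0$, and $|e_u(\psi)|=O(1/\kappa)\rho_u(\psi)$ otherwise. □

Let $\nu_{m+1}$ be the probability measure that fills all blocks according to $\rho$. The first entry is the source, and each later entry is the preceding exit. Every assignment in its support has exactly $\kappa$ defects.

For $i\le m$, let $\nu_i$ fill the first $i-1$ blocks in the same way, block $i$ according to $e$, and all later blocks with zeros. Thus
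$$\nu_i=\sum_u\pi_{i,u}\otimes e_u,$$
where the $\pi_{i,u}$ are nonnegative measures on the assignments outside block $i$, with total mass 1 in all. Set
$$\omega_i=R^{1-i},\qquad \nu=\sum_{i=1}^{m+1}\omega_i\nu_i.$$

**Lemma 4.5.** *Every pattern $\psi$ satisfies $\nu(\psi)\ge\frac12\omega_{m+1}\nu_{m+1}(\psi)\ge0$ and*
$$\sum_{(i,u)\text{ live}}\omega_i\pi_{i,u}(\psi)\le R^{7d}\,\nu(\psi).\tag{4.2}$$

*Proof.* Let $j$ be the last block in which $\psi$ has an active node, with $j=0$ if there is none. Then $\nu_i(\psi)=0$ for $i<j$. By Lemma 4.4, $\nu_i(\psi)\ge0$ for $i>j$.

Suppose that $\max\{j,1\}\le i\le m$ and that $\psi$ has no active node in the last layer of block $i$. The exit of this block is independent of the event that the first $i$ blocks agree with $\psi$. With probability at least $1-d/W$, it is not a node to which $\psi$ gives state 0. Lemma 4.4, applied to block $i+1$ when $i<m$, gives
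$$\nu_{i+1}(\psi)\ge\tfrac12\sum_u\pi_{i,u}(\psi)\rho_u(\psi),\tag{4.3}$$
where $\rho_u$ is placed on block $i$.

If $j\ge1$, then either $\nu_j(\psi)=0$, or (4.3) and Lemma 4.4 give $\nu_j(\psi)\ge-O(1/\kappa)\nu_{j+1}(\psi)$. Since $R/\kappa\to0$,
$$\nu(\psi)\ge\tfrac12\sum_{i>j}\omega_i\nu_i(\psi).\tag{4.4}$$
This also holds for $j=0$, and it proves the first assertion.

If $(i,u)$ is live and $\pi_{i,u}(\psi)>0$, then $j\le i$. By (4.3), (4.4) and Lemma 4.4,
$$\omega_i\pi_{i,u}(\psi)\le8RW^{2d}\nu(\psi)\le R^{6d+2}\nu(\psi).$$
There are at most $mW\le R^\Lambda$ pairs, so (4.2) follows. □

### 4.3 From patterns to arbitrary inequalities

The slack of an arbitrary inequality may depend on all coordinates of $X$. We split such functions into pieces that behave like patterns. Expectations, inner products and norms refer to uniform probability measures unless stated otherwise.

A function $f:\Sigma^U\to[0,1]$ is a *piece* with *base* $(I,\bar X)$ if:

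* $|I|\le D$, and $f(X)=0$ unless $X_I=\bar X$;
* $\mathbb Ef\ge Q^{-D}$;
* under the distribution $\Pr_f$ proportional to $f$, every value of $X_J$ has probability at most $(2R/Q)^{|J|}$, for all $J\subseteq U\setminus I$.

Given $Y$, the values of the symbols $\bar X$ form the *pattern of $f$*. Note that a coordinate that is constant on the support of $f$ must belong to $I$.

**Lemma 4.6.** *For any family of at most $R^\tau/2$ subsets of $\Sigma^U$, there is a set $\mathcal X\subseteq\Sigma^U$ of measure at least $1/2$ such that, for each member $A$, the function $\mathbf 1_{A\cap\mathcal X}$ is a sum of at most $Q^D$ pieces.*

For $\xi\in\mathbb Z_M^{U\setminus I}$, let $\chi_\xi$ be the corresponding character and let $|\xi|$ be the number of nonzero coordinates of $\xi$.

**Lemma 4.7.** *Let $f$ be a piece with base $(I,\bar X)$. Let $\mu$ be a signed measure on $\mathbb Z_M^{U\setminus I}$ with total mass $\mu_0\ge0$ and $|\mu(\chi_\xi)|\le R^{8|\xi|}\mu_0$ for all $\xi$. For uniform $Y$, with probability at least $1-2^{-R}$,*
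$$\sum_z\mu(z)\,M^{|U\setminus I|}\Pr\nolimits_f\big[z(X,Y)_{U\setminus I}=z\big]\ge\tfrac34\mu_0.$$

Approximation alone is not enough, since even a tiny error on a dead pair could outweigh $\omega_{m+1}$. The next lemma lets us remove these errors exactly.

Let $K=2^\ell-1$ be the number of tree vertices. Encode the label of each vertex by two bits, using a fixed surjection from $\{0,1\}^2$ onto its labels. Spread the $\theta_\ell$-mass of each labeling uniformly over its encodings. Let $L:\{0,1\}^{2K}\to\mathbb R$ be the density of the resulting measure. Then $\|L\|_\infty=O(1)$.

Identify $[q]$ with $([q_0]\times\{0,1\})^2$, so that $\alpha\in[q]^K$ becomes a list $(\gamma_j,b_j)_{j\le2K}$. For a table $Y'\in\{0,1\}^{[2K]\times[q_0]}$, the bits $b_j\oplus Y'_{j,\gamma_j}$ encode a labeling, the *labeling of $\alpha$*. Let $L_{Y'}(\alpha)$ be the value of $L$ at these bits.

Call $g:[q]^K\to\mathbb R$ *null for $Y'$* if $gL_{Y'}=0$, or if there is a leaf that is active in the labeling of every $\alpha$ with $g(\alpha)\ne0$.

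**Lemma 4.8.** *Let $\mathcal G$ be a fixed finite family of functions on $[q]^K$, and let $Y'$ be uniform. The orthogonal projection of $L_{Y'}$ onto the span of the members of $\mathcal G$ that are null for $Y'$ has expected squared norm $O(|\mathcal G|\,q_0^{-d})$.*

Lemma 4.6 is proved in Appendix I, and Lemmas 4.7 and 4.8 in Appendix II. For a signed measure $\mu$ on $\mathbb Z_M^U$, write
$$\mu^Y(f)=\sum_z\mu(z)\,\mathbb E[f(X)\mid z(X,Y)=z].$$

**Proposition 4.9.** *Let $\mathcal F$ be a family of at most $Q^{2D}$ pieces. There are a table $Y$ and a linear functional $\mathcal L$ on the functions $\Sigma^U\to\mathbb R$ with the following properties.*

*(a) $|\mathcal L(g)|=O(\|g\|_\infty)$ for all $g$.*

*(b) If $f\in\mathcal F$ has pattern $\psi$, then $\mathcal L(f)\ge\frac12\nu(\psi)\,\mathbb Ef\ge0$.*

*(c) If the pattern of $f\in\mathcal F$ exhibits a defect, then $\mathcal L(f)=R^{-m}\nu_{m+1}^Y(f)$.*

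*Proof.* **Construction.** Given $Y$, a pair $(i,u)$, and an assignment $\zeta$ outside block $i$, choose a tree embedding and an exit as in the definition of $e_u$. Choose also a uniform table $Y'$. At each node outside the tree, choose independently a uniform symbol with the required value. This value is given by $\zeta$ outside the block, and is 0 inside it.

For $\alpha\in[q]^K$, complete these symbols to a word $X(\alpha)$. At the image of tree vertex $v$, use the unique symbol $(\alpha_v,s)$ whose value is the state given by the labeling of $\alpha$.

For fixed $\alpha$, the encoding bits are uniform as $Y'$ varies. Therefore
$$(\pi_{i,u}\otimes e_u)^Y(g)=\sum_\zeta\pi_{i,u}(\zeta)\,\mathbb E\big\langle L_{Y'},g(X(\cdot))\big\rangle,\tag{4.5}$$
where the expectation is over the choices just made.

If $(i,u)$ is dead for the pattern of $f\in\mathcal F$, then $f(X(\cdot))$ is null for $Y'$. Indeed, an inconsistent pattern makes its product with $L_{Y'}$ zero. An active node in the last layer either makes the function zero or requires a particular leaf to be active.

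Let $p$ be the projection of $L_{Y'}$ onto the span of these functions $f(X(\cdot))$. It depends on $Y,i,u,\zeta$ and the random choices. Define
$$\mathcal L(g)=\omega_{m+1}\nu_{m+1}^Y(g)+\sum_{i\le m}\sum_{u,\zeta}\omega_i\pi_{i,u}(\zeta)\,\mathbb E\big\langle L_{Y'}-p,\ g(X(\cdot))\big\rangle.$$
For $f\in\mathcal F$ with pattern $\psi$, dead pairs contribute exactly zero. So do pairs with $\pi_{i,u}(\psi)=0$.

**Proof of (a) and (c).** These hold for every $Y$. Part (a) follows from $\|L_{Y'}-p\|_2\le\|L\|_\infty$ and $\sum_i\omega_i\le2$.

For (c), suppose that $\psi$ exhibits a defect and $\pi_{i,u}(\psi)>0$. Blocks after $i$ have no active nodes. In the blocks before $i$, the source and all targets of pointers are active, and the pointers into block $i$ lead to $u$. So the defect either gives state 0 to $u$, or occurs at an active node of block $i$. In both cases $(i,u)$ is dead. Only the first term of $\mathcal L(f)$ remains.

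**Proof of (b).** Choose $Y$ uniformly. Let $f\in\mathcal F$ have base $(I,\bar X)$ and pattern $\psi$, and put
$$\nu_\psi=\omega_{m+1}\nu_{m+1}+\sum_{(i,u)\text{ live}}\omega_i\,\pi_{i,u}\otimes e_u.$$
By (4.5) and $0\le f\le1$,
$$\mathcal L(f)\ge\nu_\psi^Y(f)-\sum_{(i,u)\text{ live}}\omega_i\,\mathrm{err}_{f,i,u},\qquad \mathrm{err}_{f,i,u}=\sum_{\zeta\text{ agreeing with }\psi}\pi_{i,u}(\zeta)\,\mathbb E\|p\|_2.\tag{4.6}$$

For the main term, condition on the rows of $Y$ indexed by $I$. They determine $\psi$. Let $\mu$ be the restriction of $\nu_\psi$ to the event $\psi$, viewed as a measure on $\mathbb Z_M^{U\setminus I}$.

By Lemma 4.4, the measures $\nu_\psi$ and $\nu$ agree on all patterns extending $\psi$. By Lemma 4.5, they are nonnegative on these patterns. Hence $\mu$ has mass $\nu(\psi)$, and $|\mu(\chi_\xi)|\le\nu(\psi)$ for $|\xi|\le d-D$.

Lemma 4.5 also bounds the total variation of $\mu$ by $O(R^{7d})\nu(\psi)$. This is at most $R^{8|\xi|}\nu(\psi)$ when $|\xi|>d-D$. Thus Lemma 4.7 applies; it involves only the rows of $Y$ outside $I$. The quantity $\nu_\psi^Y(f)$ equals $M^{|I|}\mathbb Ef$ times the sum in that lemma. Consequently, with probability at least $1-2^{-R}$,
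$$\nu_\psi^Y(f)\ge\tfrac34\nu(\psi)\,\mathbb Ef.\tag{4.7}$$

For the error, fix $(i,u)$ and condition instead on the rows of $Y$ outside block $i$. This fixes the part of $\psi$ outside the block. Fix also $\zeta$, the embedding, the exit, and all rows and symbols outside the tree.

At the image $a$ of a tree vertex $v$, the second component of $X(\alpha)_a$ is a function of $(\alpha_v,Y')$ minus $Y_{a,\alpha_v}$. The entries $Y_{a,\alpha_v}$ are independent and uniform. Hence the entire map $X(\cdot)$ is independent of $Y'$.

We may therefore condition on this map and apply Lemma 4.8 to the family $\{f'(X(\cdot)):f'\in\mathcal F\}$. Since $p$ is a projection onto a subspace of the span in that lemma, the expectation of $\|p\|_2$ is $O(Q^Dq_0^{-d/2})$. By Markov's inequality, except with probability $O(Q^{-3D})$,
$$\mathrm{err}_{f,i,u}\le Q^{4D}q_0^{-d/2}\,\pi_{i,u}(\psi).\tag{4.8}$$

The total failure probability of (4.7) and (4.8), over all $f,i,u$, is at most
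$$Q^{2D}\big(2^{-R}+O(mWQ^{-3D})\big)=o(1).$$
Fix $Y$ for which none fails. By (4.2), the sum subtracted in (4.6) is at most
$$Q^{4D}q_0^{-d/2}R^{7d}\nu(\psi)\le R^{-124D}\nu(\psi)\le\tfrac14\nu(\psi)\,\mathbb Ef.$$
Together with (4.7), this proves (b). □

### 4.4 Proof of Theorem 4.1

Let $P$ have size at most $n^r$. For each $X$, choose a point of $P$ extending the incidence vector of $C_X$. The slacks of the inequalities at these points are nonnegative functions of $X$. Discard those that vanish identically, scale the others to have maximum 1, and add the constant function 1. Call the resulting functions $a_j$. They do not depend on $Y$. By binary expansion,
$$a_j=\sum_{h=0}^n2^{-h}\mathbf 1_{A_{j,h}}+a_j',\qquad 0\le a_j'\le2^{-n}.$$

For each input atom $p$, let $\Gamma_p$ be the set of words with which it agrees. The sets $A_{j,h}$ and $\Gamma_p$ number at most $(n^r+1)(n+1)+n\le R^\tau/2$. Apply Lemma 4.6 to them. Let $\mathcal F$ consist of all resulting pieces and of $\mathbf 1_{\mathcal X}$, which is a piece with empty base. Then $|\mathcal F|\le Q^{2D}$. Take $Y$ and $\mathcal L$ from Proposition 4.9.

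Write $\mathrm{LP}(P,\mathbf 1_{F_Y})=2\eta\ge0$. Linear programming duality and (4.1) give numbers $\beta_j\ge0$ such that
$$\operatorname{def}(z(X,Y))=\eta+\sum_j\beta_ja_j(X)\qquad\text{for all }X.\tag{4.9}$$
Each $a_j$ attains the value 1, so $\beta_j\le n$. Multiply (4.9) by $\mathbf 1_{\mathcal X}$ and apply $\mathcal L$.

On the left, the function is the sum of $\mathbf 1_{\Gamma_p\cap\mathcal X}$ over the false inputs $p$. The base of each piece of such a function contains the nodes of $p$, so its pattern exhibits a defect. By Proposition 4.9(c), the left side equals
$$R^{-m}\nu_{m+1}^Y\big(\mathbf 1_{\mathcal X}\operatorname{def}(z(\cdot,Y))\big)\le\kappa R^{-m}.$$

On the right, $\nu$ has total mass at least 1, so Proposition 4.9(b) gives $\mathcal L(\mathbf 1_{\mathcal X})\ge1/4$. It also gives $\mathcal L(\mathbf 1_{A_{j,h}\cap\mathcal X})\ge0$. By part (a), the remainders $a_j'$ contribute at most $O(n^{r+1}2^{-n})\le R^{-m}$ in absolute value.

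It follows that $\eta/4\le(\kappa+1)R^{-m}$, and hence $2\eta\le R^{3-m}$. Finally, $k\ge48\ell$ gives $m-3\ge k/(12\ell)$. Therefore
$$\mathrm{LP}(P,\mathbf 1_{F_Y})\le n^{-k/(12\Lambda\ell)}\le n^{-\delta k/r}.$$
Every $k$-forcing set meets $F_Y$, so the bound on the gap follows. □

## 5 Conclusions

Lifting the time-step model gives compact formulations stronger than BFH, TS and the tightened versions of TS. With arbitrary nonnegative costs, and horizons between a constant multiple of $r$ and $n^{1-\varepsilon}$, their worst-case gap $n^{O(k/r)}$ is optimal among formulations of size $n^{O(r)}$, up to the constant in the exponent.

For the full horizon $k=n-1$ and fixed $r$, our bounds are $2^{n^{1-\varepsilon}}$ and $n^{O(n/r)}$, and they do not match. We have also not determined the unit-cost gap of $\mathrm{TS}_r$, and we make no claim about its running time in a solver.

## Appendix I

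*Proof of Lemma 4.6.* Call a set a *$t$-cell* if it has measure at least $Q^{-t}$, it fixes $X_I=\bar X$ for some $|I|\le t$, and under its uniform distribution every value of $X_J$ has probability at most $(R/Q)^{|J|}$ for all $J\subseteq U\setminus I$.

Every set $B$ of measure at least $R^{-t}$ contains a $t$-cell. Indeed, take an inclusion-maximal $I$ for which some $\bar X$ has $\Pr_B[X_I=\bar X]\ge(R/Q)^{|I|}$. The inequality $R^{-t}(R/Q)^{|I|}\le Q^{-|I|}$ gives $|I|\le t$. The set $B\cap\{X_I=\bar X\}$ has measure at least $Q^{-t}$, and maximality gives the probability bounds.

Start with $\mathcal X=\Sigma^U$. While some member $A$ has a point of $A\cap\mathcal X$ that lies in no $\tau$-cell contained in $A\cap\mathcal X$, delete this point from $\mathcal X$ and charge it to $A$. The points charged to $A$ contain no $\tau$-cell, because the first point of such a cell could not have been deleted. Their measure is therefore below $R^{-\tau}$. So the final set $\mathcal X$ has measure at least $1/2$.

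Fix a member $A$. Each point of $A\cap\mathcal X$ lies in a $\tau$-cell contained in $A\cap\mathcal X$. These cells have at most $(|U|Q+1)^\tau\le R^{\Lambda\tau}$ different bases. For each such base $b$, choose one cell $S_b$. Put
$$\vartheta=\tfrac12R^{-\Lambda\tau},\qquad g=\mathbf 1_{A\cap\mathcal X}-\vartheta\sum_b\mathbf 1_{S_b}.$$
Then $1/2\le g\le1$ on $A\cap\mathcal X$.

Let $t_1=3\Lambda\tau$ and $t_2=2\Lambda t_1<D$. Remove disjoint $t_2$-cells from $A\cap\mathcal X$ until the remainder has measure below $R^{-t_2}$. For each removed cell $B$, the function $g\mathbf 1_B$ is a piece. Partition the remainder into sets $E_b$, where the points of $E_b$ agree with base $b$, and put
$$f_b=\vartheta\mathbf 1_{S_b}+g\mathbf 1_{E_b}.$$
The functions $g\mathbf 1_B$ and $f_b$ are nonnegative and sum to $\mathbf 1_{A\cap\mathcal X}$.

We check that $f_b$ is a piece. Its mean is at least $\vartheta Q^{-\tau}\ge R^{-t_1}$. Let $J$ be nonempty and disjoint from the coordinates fixed by $b$. If $|J|\ge t_1$, each value of $X_J$ has probability at most $R^{t_1}Q^{-|J|}\le(R/Q)^{|J|}$. If $|J|<t_1$, it has probability at most
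$$(R/Q)^{|J|}+R^{t_1-t_2}\le(R/Q)^{|J|}+Q^{-t_1}\le(2R/Q)^{|J|}.$$
Finally, every piece has mean at least $Q^{-D}$, so there are at most $Q^D$ pieces in the sum. □

## Appendix II

We use the following consequence of hypercontractivity [12, Theorem 10.21]. If $g$ is a function on a finite power of $\mathbb Z_M$ whose Fourier expansion uses only characters with $|\xi|\le j$, then
$$\|g\|_p\le(pM)^{j/2}\|g\|_2\qquad(p\ge2).\tag{A.1}$$
The complex case follows from the real case, since $\|g\|_p^2\le\|\mathrm{Re}\,g\|_p^2+\|\mathrm{Im}\,g\|_p^2$. By Hölder's inequality, (A.1) implies that every function $g$ satisfies
$$\sum_{|\xi|=j}|\hat g(\xi)|^2\le(pM)^j\|g\|_{p/(p-1)}^2.\tag{A.2}$$

*Proof of Lemma 4.7.* Write $X_{U\setminus I}=(\alpha,s)$, and let $J$ denote the support of $\xi$. By Fourier inversion, the sum in the lemma equals $\mu_0+\sum_{\xi\ne0}\mu(\chi_\xi)h_\xi(Y)$, where
$$h_\xi(Y)=\sum_{\beta\in[q]^J}b_{\xi,\beta}\,\overline{\chi_\xi\big((Y_{a,\beta_a})_{a\in J}\big)},\qquad b_{\xi,\beta}=\mathbb E_f\big[\overline{\chi_\xi(s)}\,\mathbf 1_{\alpha_J=\beta}\big].$$
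Distinct pairs $(\xi,\beta)$ give distinct characters of $Y$, each involving $|\xi|$ entries.

Let $\varphi(\alpha,s)\le Q^D$ be the density of $(\alpha,s)$ under $\Pr_f$. Put $\varphi_\alpha=\varphi(\alpha,\cdot)$ and $v_\alpha=\mathbb E\varphi_\alpha$, so that $\mathbb Ev_\alpha=1$. The definition of a piece gives $\Pr_f[\alpha_J=\beta]\le(2R/q)^{|J|}$. By the Cauchy–Schwarz inequality, omitting terms with $v_\alpha=0$,
$$B_j:=\sum_{|\xi|=j}\sum_\beta|b_{\xi,\beta}|^2\le(2R/q)^j\,\mathbb E_\alpha\Big[v_\alpha^{-1}\sum_{|\xi|=j}|\hat\varphi_\alpha(\xi)|^2\Big].$$

Take $p=R$. We have $\|\varphi_\alpha\|_{p/(p-1)}\le Q^{D/p}v_\alpha^{1-1/p}$. Moreover, $Q^{2D/p}\le2$ for large $n$, and $\mathbb Ev_\alpha^{1-2/p}\le1$. Hence (A.2) gives
$$B_j\le2(2R^2M/q)^j.$$
Applying (A.1) to each degree as a function of $Y$, we obtain
$$\Big\|\sum_{\xi\ne0}\mu(\chi_\xi)h_\xi\Big\|_R\le\mu_0\sum_{j\ge1}(RM)^{j/2}R^{8j}B_j^{1/2}\le\sqrt2\,\mu_0\sum_{j\ge1}\Big(\frac{2R^{19}M^2}{q}\Big)^{j/2}\le\frac{\mu_0}8,$$
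because $R^{19}M^2/q=O(R^{-15})$. If $\mu_0=0$, the deviation vanishes identically. Otherwise Markov's inequality, applied to the $R$-th power, bounds the probability of a deviation above $\mu_0/4$ by $2^{-R}$. □

*Proof of Lemma 4.8.* Fix a leaf, and let $h$ be $L$ multiplied by the indicator that this leaf is active. Given the labels, the encodings of different vertices are independent. So the conditional mean of a parity of fewer than $d$ bits depends on fewer than $d$ labels. By Lemma 4.3, $h$ is orthogonal to every such parity. Multiplying $h$ by the parity of all $2K$ bits therefore gives a linear combination of parities of at most $2K-d$ bits.

As a function of $\alpha$, the parity of the bits in a set $J$ is $(-1)^{\sum_{j\in J}b_j}$ times a function of $(\gamma_j)_{j\in J}$. For $|J|\le2K-d$, all functions of this form lie in a space $\mathcal H$ of dimension $O(q_0^{2K-d})$, which does not depend on $Y'$. Let
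$$\mathcal W=\sum_{g\in\mathcal G}g\mathcal H,\qquad \chi(\alpha)=(-1)^{\sum_j(b_j+Y'_{j,\gamma_j})}.$$
By the first paragraph, $\chi L_{Y'}g\in\mathcal W$ for every null $g\in\mathcal G$. The same then holds for the projection $p$ in the lemma. Thus
$$\|p\|_2^2=\langle p,L_{Y'}\rangle=\langle\chi L_{Y'}p,\chi\rangle\le\|L\|_\infty\|p\|_2\,\|\mathrm{Proj}_{\mathcal W}\chi\|_2.$$

Different vectors $(\gamma_j)_{j\le2K}$ give different characters of $Y'$. Hence $\mathbb E_{Y'}\langle\chi,g\rangle^2\le q_0^{-2K}\|g\|_2^2$ for every fixed $g$. Summing over an orthonormal basis of $\mathcal W$ yields
$$\mathbb E_{Y'}\|p\|_2^2\le\|L\|_\infty^2\,q_0^{-2K}\dim\mathcal W=O(|\mathcal G|\,q_0^{-d}).\qquad\square$$

## References

[1] A. Aazami. *Domination in graphs with bounded propagation: algorithms, formulations and hardness results.* arXiv:0802.2130, 2008.

[2] A. Agra, J. O. Cerdeira, C. Requejo. *A computational comparison of compact MILP formulations for the zero forcing number.* Discrete Appl. Math. 269, 169–183, 2019.

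[3] AIM Minimum Rank – Special Graphs Work Group. *Zero forcing sets and the minimum rank of graphs.* Linear Algebra Appl. 428, 1628–1648, 2008.

[4] B. Brimkov, C. C. Fast, I. V. Hicks. *Computational approaches for zero forcing and related problems.* European J. Oper. Res. 273, 889–903, 2019.

[5] J. Buresh-Oppenheim, M. Clegg, R. Impagliazzo, T. Pitassi. *Homogenization and the polynomial calculus.* Comput. Complexity 11, 2002.

[6] T. R. Cameron, J. Pulaj. *IP models for minimum zero forcing sets, forts, and related graph parameters.* arXiv:2508.07293, 2025.

[7] N. Fleming, M. Göös, S. Grosser, R. Robere. *On semi-algebraic proofs and algorithms.* ECCC TR22-003, 2022.

[8] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, R. Tao. *Separations in proof complexity and TFNP.* arXiv:2205.02168, 2022.

[9] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. *Rectangles are nonnegative juntas.* SIAM J. Comput. 45, 2016.

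[10] P. Hrubeš. *On ε-sensitive monotone computations.* ECCC TR19-034, 2019.

[11] P. K. Kothari, R. Meka, P. Raghavendra. *Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs.* arXiv:1610.02704, 2016.

[12] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[13] F. Part. *Nonnegative rank bounds for the algebraic monotone calculus.* arXiv:2611.01055, 2026.

[14] R. Raz, P. McKenzie. *Separation of the monotone NC hierarchy.* Combinatorica 19, 1999.

[15] R. Robere, T. Pitassi, B. Rossman, S. A. Cook. *Exponential lower bounds for monotone span programs.* Proc. FOCS, 2016.

[16] H. D. Sherali, W. P. Adams. *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems.* SIAM J. Discrete Math. 3, 1990.

[17] A. A. Sherstov. *The pattern matrix method.* SIAM J. Comput. 40, 2011.

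[18] K. Sheshadri. *Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares.* arXiv:2607.23471, 2026.

[19] M. Yannakakis. *Expressing combinatorial optimization problems by linear programs.* J. Comput. System Sci. 43, 1991.
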